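# A Short Proof of the Randomized Greedy Guarantee for Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Ghasemi, Vikalo and Topcu analyzed a randomized greedy algorithm that selects $k$ of $n$ sensors for one update of a Kalman filter. Their main theorem states that the expected reduction in mean-square error is at least $1-e^{-1/c}-\epsilon^\beta/c$ times the optimal reduction. Here $c\ge1$ bounds the element-wise curvature of the objective, $\epsilon\in[e^{-k},1)$ sets the sample size, and $\beta\ge1$ records the benefit of sampling without replacement. We give a short, self-contained proof of this theorem, including the exponent $\beta$. The proof shuffles all the sensors and compares the algorithm's choice with the first optimal sensor in the list. It needs none of the harmonic-number estimates, the concavity argument or the averaging over cyclic orderings used in the original, and it gives a slightly better factor.

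## I. Introduction

A fusion center that tracks a dynamical system can often afford to query only a few of its sensors at each time. It must therefore choose a small subset whose measurements give an accurate state estimate. In a large network exhaustive search is out of reach, and one wants a fast selection rule with a provable guarantee.

Joshi and Boyd [3] approached sensor selection by convex relaxation. Shamaiah et al. [4] used the submodularity of the $\log\det$ criterion to apply the $1-1/e$ greedy guarantee of Nemhauser et al. [5]. The reduction in mean-square error (MSE) is not submodular in general. Greedy selection nevertheless retains a guarantee when the departure from submodularity is bounded, as shown by Das and Kempe [6] and, for Kalman filtering, by Chamon et al. [7].

Greedy selection becomes faster if each iteration examines only a random sample of the candidates. Mirzasoleiman et al. [8] proved the expected factor $1-1/e-\epsilon$ for this method on monotone submodular functions, and Buchbinder et al. [9] record the same guarantee as folklore. Khanna et al. [10] and Harshaw et al. [11] treated weakly submodular objectives. Hashemi et al. [1, Theorem 2] obtained the factor $1-e^{-1/c}-\epsilon^\beta/c$ for the MSE objective. The exponent $\beta$, which is absent from the guarantees in [8]–[11], accounts for much of the length of their proof. That proof reappears in [2], and its sampling lemma is reused in [12].

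In this paper we prove the theorem of [1] directly. The argument in [1], like that in [8], tracks the optimal sensors that have not yet been selected. Their number changes during the run, so the probability of sampling one of them must be estimated for every possible number and then bounded by a linear function. We instead generate the sample from a random ordering of *all* the sensors, selected or not. The first optimal sensor in this ordering is uniform on the whole optimal set, and the probability that it comes early does not depend on the state of the algorithm. A single elementary estimate of this probability then suffices, and it already contains $\beta$. The telescoping sum and the recursion that complete the proof are the classical ones from [5].

Section II describes the model, and Section III the objective and its curvature. Section IV proves the main theorem and compares the proof with earlier ones. Section V concludes.

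We write vectors and matrices in bold, $[n]=\{1,\dots,n\}$, and $\lambda_{\max},\lambda_{\min}$ for extreme eigenvalues. The symbol $\preceq$ denotes the positive semidefinite order. Logarithms are natural.

## II. System Model and Problem Formulation

The model is that of [1]:
$$
\mathbf x(t+1)=\mathbf A(t)\mathbf x(t)+\mathbf w(t),\qquad 
\mathbf y(t)=\mathbf H(t)\mathbf x(t)+\mathbf v(t),
$$
with $\mathbf x(t)\in\mathbb R^m$ and $\mathbf y(t)\in\mathbb R^n$. The initial state and the noise vectors are independent zero-mean Gaussians. The noise covariances are $\sigma^2\mathbf I_m$ and $\sigma^2\mathbf I_n$, where $\sigma>0$.

Fix a time $t$. We regard the positive definite prediction error covariance $\mathbf P=\mathbf P_{t|t-1}$ and the rows $\mathbf h_1^\top,\dots,\mathbf h_n^\top$ of $\mathbf H=\mathbf H(t)$ as given. If the filter uses the sensors in $S\subseteq[n]$, its error is
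$$
\mathrm{MSE}_S=\mathrm{Tr}(\mathbf F_S^{-1}),\qquad 
\mathbf F_S=\mathbf P^{-1}+\sigma^{-2}\sum_{j\in S}\mathbf h_j\mathbf h_j^\top .
$$
Given $1\le k\le n$, the task is to minimize $\mathrm{MSE}_S$ subject to $|S|=k$.

## III. Formulation Based on Weak Submodularity

For a set function $f$ on $[n]$, let $f_j(S)=f(S\cup\{j\})-f(S)$ be the marginal gain of $j$. We allow $j\in S$, in which case the gain is zero.

**Definition 1.** The function $f$ is *monotone* if all its marginal gains are nonnegative.

**Definition 2.** The *maximum element-wise curvature* $\mathcal C_{\max}$ of a monotone $f$ is the least $C\ge0$ such that $f_j(T)\le Cf_j(S)$ whenever $S\subsetneq T\subseteq[n]$ and $j\notin T$. It is infinite if there is no such $C$.

This is the largest ratio $f_j(T)/f_j(S)$, as in [1], with ratios $0/0$ ignored. If it is finite, then $c=\max\{\mathcal C_{\max},1\}$ satisfies
$$
f_j(T)\le c\,f_j(S)\qquad\text{for all }S\subseteq T\subseteq[n]\text{ and all }j\in[n], \tag{1}
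$$
since the added cases $S=T$ and $j\in T$ are trivial.

Minimizing the MSE is the same as maximizing
$$
f(S)=\mathrm{Tr}(\mathbf P-\mathbf F_S^{-1}). \tag{2}
$$
The following standard formulas, also used in [1], make its gains cheap to evaluate.

**Proposition 1.** *For the objective (2) and $j\notin S$,*
$$
\mathbf F_{S\cup\{j\}}^{-1}=\mathbf F_S^{-1}-\frac{\mathbf F_S^{-1}\mathbf h_j\mathbf h_j^\top\mathbf F_S^{-1}}{\sigma^2+\mathbf h_j^\top\mathbf F_S^{-1}\mathbf h_j},
\qquad
f_j(S)=\frac{\mathbf h_j^\top\mathbf F_S^{-2}\mathbf h_j}{\sigma^2+\mathbf h_j^\top\mathbf F_S^{-1}\mathbf h_j}. \tag{3}
$$
*Moreover, $f(\emptyset)=0$, $f$ is monotone, and $\mathcal C_{\max}$ is finite.*

*Proof.* See Appendix I. ∎

Known explicit bounds on $c$ are recalled in Appendix II. The main theorem does not use them.

## IV. Randomized Greedy Sensor Selection

Let $e^{-k}\le\epsilon<1$ and $s=\lceil\frac nk\log\frac1\epsilon\rceil$, so that $1\le s\le n$. The algorithm of [1], which adapts that of [8], is as follows.

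> **Algorithm 1 (randomized greedy).** Start with $S=\emptyset$ and repeat the following $k$ times.
>
> 1. Draw a uniformly random $s$-element subset $R$ of $[n]\setminus S$. If fewer than $s$ sensors remain, take all of them.
> 2. Add to $S$ a sensor $j\in R$ that maximizes $f_j(S)$.
>
> Return $S_t=S$. For the objective (2), start from $\mathbf F_\emptyset^{-1}=\mathbf P$ and use (3) to compute the gains and update $\mathbf F_S^{-1}$.

*Remark 1:* In [1], $\frac nk\log\frac1\epsilon$ is taken to be an integer. It is then at least $1$, and rounding has no effect.

### A. Performance Analysis

Put
$$
\delta=\Big(1-\frac sn\Big)^k,\qquad 
\beta=1+\max\Big\{0,\ \frac s{2n}-\frac1{2(n-s)}\Big\},
$$
with $\beta=1$ when $s=n$. The second bound in (4), together with the operation count, is Theorem 2 of [1].

**Theorem 1.** *Let $f$ be monotone, with $f(\emptyset)=0$ and finite $c=\max\{\mathcal C_{\max},1\}$. In particular, $f$ may be the objective (2). Let $O$ maximize $f$ among sets of size $k$. For $e^{-k}\le\epsilon<1$, the output of Algorithm 1 satisfies*
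$$
\mathbb E[f(S_t)]\ \ge\ \big(1-e^{-(1-\delta)/c}\big)f(O)\ \ge\ \Big(1-e^{-1/c}-\frac{\epsilon^\beta}{c}\Big)f(O). \tag{4}
$$
*For the objective (2), the algorithm uses $\mathcal O(ksm^2)$ arithmetic operations. This is $\mathcal O(nm^2\log\frac1\epsilon)$ whenever $\frac nk\log\frac1\epsilon\ge1$, as it is in [1].*

*Proof.* Consider one iteration and condition on the current set $S$. List all $n$ sensors in uniformly random order, and let $R$ consist of the first $s$ that lie outside $S$, or all of those if there are fewer. This $R$ has the distribution required by the algorithm. Let $J$ be the first member of $O$ in the list, and let $E$ be the event that $J$ occupies one of the first $s$ positions.

On $E$, either $J\in R$, or $J\in S$ and $f_J(S)=0$. Hence the gain $G=\max_{j\in R}f_j(S)\ge0$ of this iteration satisfies
$$
G\ge \mathbf 1_E\,f_J(S).
$$
Permuting the labels of $O$ preserves both $E$ and the distribution of the list, so given $E$, the sensor $J$ is uniform on $O$. The event $E$ fails exactly when all $k$ members of $O$ fall in the last $n-s$ positions. This is impossible if $k>n-s$, and otherwise has probability $\prod_{l=0}^{k-1}\big(1-\frac{s}{n-l}\big)\le\delta$. Writing $O=\{o_1,\dots,o_k\}$, we obtain
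$$
\begin{aligned}
\mathbb E[G\mid S]&\ge\frac{1-\delta}{k}\sum_{l=1}^k f_{o_l}(S)\\
&\stackrel{(a)}{\ge}\frac{1-\delta}{ck}\sum_{l=1}^k f_{o_l}\big(S\cup\{o_1,\dots,o_{l-1}\}\big)
\stackrel{(b)}{\ge}\frac{1-\delta}{ck}\big(f(O)-f(S)\big).
\end{aligned}\tag{5}
$$
Here $(a)$ is (1), and $(b)$ holds because the sum telescopes to $f(S\cup O)-f(S)$ and $f$ is monotone.

The expected gap $f(O)-\mathbb E[f(S)]$ starts at $f(O)$. By (5), each iteration multiplies it by at most $1-\frac{1-\delta}{ck}\le e^{-(1-\delta)/(ck)}$. After $k$ iterations this gives the first inequality in (4).

For the second, $e^{-(1-\delta)/c}\le e^{-1/c}+\delta/c$ because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$, we also have
$$
\delta\le\exp\Big(-\frac{ks}{n}\Big(1+\frac s{2n}\Big)\Big)\le\epsilon^{\,1+s/(2n)}\le\epsilon^\beta. \tag{6}
$$

Finally, each iteration computes at most $s$ gains and one update, each in $\mathcal O(m^2)$ operations by (3). If $\frac nk\log\frac1\epsilon\ge1$, then $ks\le2n\log\frac1\epsilon$. ∎

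Substituting $f(S)=\mathrm{Tr}(\mathbf P)-\mathrm{MSE}_S$ turns the theorem into an error bound.

**Corollary 1.1.** *For the objective (2) and $e^{-k}\le\epsilon<1$, let $\alpha$ be either factor in (4). Then*
$$
\mathbb E[\mathrm{MSE}_{S_t}]\le\alpha\,\mathrm{MSE}_O+(1-\alpha)\,\mathrm{Tr}(\mathbf P).
$$

*Remark 2:* By (6), $\beta$ can be replaced by the larger exponent $1+s/(2n)$. At $\epsilon=e^{-k}$ the algorithm is ordinary greedy selection and $\delta=0$, so (4) gives the factor $1-e^{-1/c}$. The analysis in [1] leaves an extra term $e^{-k}/c$ in this case and appeals to a separate argument to remove it.

### B. Comparison with Earlier Proofs

The proof in [1] works with $r=|O\setminus S|$ and makes four estimates before it reaches the recursion. The table shows what becomes of each.

| Task | Proof in [1] | Proof above |
|---|---|---|
| Bound the probability of missing the optimal sensors | AM–GM inequality, an expansion of harmonic numbers, and a second estimate for the case $\beta=1$ | A product of $k$ factors, each at most $1-s/n$, followed by (6) |
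| Remove the dependence on $r$ | Concavity of $1-e^{-\beta sr/n}$ in $r$ | Not needed |
| Pass from a probability to a gain | Lemma 2 of [8] | $J$ is uniform on $O$ |
| Compare the gains with the gap | Average of $r$ cyclic telescoping sums, then maximization over $r$ | One telescoping sum |

The shortest related proofs we know are those in [8] and [11]. The comparison with a uniformly random optimal element comes from [8], where $r$ and the concavity step are still present. In [9] and [11] the algorithm itself samples from the whole ground set, and [11] accordingly compares with the whole optimal set. The shuffle makes that comparison available for Algorithm 1, which samples only unselected sensors. The uniformity of the first element of a set in a random order is the familiar min-wise property [13], and the product formula is the standard hypergeometric one. Our contribution is to combine these facts into a direct proof of the full theorem.

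*Remark 3:* The analyses in [8] and [11] use independent draws, for which the first inequality in (5) is false even with $\epsilon^\beta$ in place of $\delta$. Take $k=1$, $n$ even, $\epsilon=e^{-1/2}$ and a single sensor with nonzero gain. As $n\to\infty$, the probability that $s=n/2$ independent draws find this sensor tends to $1-e^{-1/2}$, whereas $1-\epsilon^\beta\to1-e^{-5/8}$. Nor does the factor $1-e^{-(1-\epsilon)/c}$ given by the method of [8] imply (4). For large $c$ it is $(1-\epsilon)/c+\mathcal O(c^{-2})$, while the last factor in (4) is $(1-\epsilon^\beta)/c+\mathcal O(c^{-2})$.

## V. Conclusion

We proved the expected-value guarantee of Hashemi et al. by following the first optimal sensor in a random ordering of the network. The argument applies to every monotone objective with $f(\emptyset)=0$ and finite element-wise curvature, and it replaces $\epsilon^\beta$ by the smaller quantity $(1-s/n)^k$. Like the original theorem, the result concerns a single filter update. We have not revisited the high-probability bound in [1, Theorem 3], which rests on an additional independence hypothesis.

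## Appendix I: Proof of Proposition 1

Let $\mathbf u=\mathbf F_S^{-1}\mathbf h_j$ and $d=\sigma^2+\mathbf h_j^\top\mathbf u>0$. Then
$$
\Big(\mathbf F_S+\frac{\mathbf h_j\mathbf h_j^\top}{\sigma^2}\Big)\Big(\mathbf F_S^{-1}-\frac{\mathbf u\mathbf u^\top}{d}\Big)
=\mathbf I_m+\Big(\frac1{\sigma^2}-\frac1d-\frac{d-\sigma^2}{\sigma^2d}\Big)\mathbf h_j\mathbf u^\top=\mathbf I_m .
$$
This is the first formula in (3), the Sherman–Morrison identity. Taking traces gives the second. The gain $f_j(S)$ is therefore positive for every $S\not\ni j$ if $\mathbf h_j\ne\mathbf 0$, and always zero otherwise. Thus $f$ is monotone and $\mathcal C_{\max}$ is finite. Lastly, $\mathbf F_\emptyset^{-1}=\mathbf P$ gives $f(\emptyset)=0$. ∎

## Appendix II: Known Bounds on the Curvature

This appendix makes $c$ explicit for the objective (2), and nothing in it is new. Let $\lambda=\lambda_{\max}(\mathbf P)$ and suppose that $\phi>0$ satisfies
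$$
\frac1\phi\ge\frac1{\lambda_{\min}(\mathbf P)}+\frac{\lambda_{\max}(\mathbf H^\top\mathbf H)}{\sigma^2}. \tag{7}
$$
Then $c\le\lambda/\phi$. This bound is due to Chamon et al. [7, Theorem 3], whose argument specializes as follows.

For $S\subseteq T$ we have $\phi\mathbf I_m\preceq\mathbf F_T^{-1}\preceq\mathbf F_S^{-1}\preceq\lambda\mathbf I_m$. Hence $\lambda\ge\phi$, $\mathbf F_T^{-2}\preceq\lambda\mathbf F_T^{-1}$ and $\phi\mathbf F_S^{-1}\preceq\mathbf F_S^{-2}$. For $j\notin T$, put $y_U=\mathbf h_j^\top\mathbf F_U^{-1}\mathbf h_j$. Since $y_T\le y_S$, (3) gives
$$
f_j(T)\le\frac{\lambda y_T}{\sigma^2+y_T}\le\frac{\lambda y_S}{\sigma^2+y_S}\le\frac\lambda\phi f_j(S).
$$
This implies the bound $\mathcal C_{\max}\le\frac{\lambda^2(\sigma^2+\lambda C)}{\phi^2(\sigma^2+\phi C)}$ of [1, Theorem 1], in which $C\ge\max_j\|\mathbf h_j\|^2$.

For random measurements we follow [1]. Let the $\mathbf h_j$ be independent and zero-mean, with covariance $\sigma_h^2\mathbf I_m$ and $\|\mathbf h_j\|^2\le C$ almost surely, where $L=C-\sigma_h^2>0$. The matrix Bernstein inequality [14, Theorem 6.6.1] concerns independent, zero-mean, symmetric $m\times m$ matrices $\mathbf X_j$ with $\lambda_{\max}(\mathbf X_j)\le L$ and $\sum_j\mathbb E[\mathbf X_j^2]\preceq v\mathbf I_m$. It states that, for $q>0$,
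$$
\Pr\Big\{\lambda_{\max}\Big(\sum_j\mathbf X_j\Big)\ge q\Big\}\le m\exp\Big(\frac{-q^2/2}{v+Lq/3}\Big).
$$
It applies to $\mathbf X_j=\mathbf h_j\mathbf h_j^\top-\sigma_h^2\mathbf I_m$ with $v=nL\sigma_h^2$, because
$$
\mathbb E[\mathbf X_j^2]=\mathbb E\big[\|\mathbf h_j\|^2\mathbf h_j\mathbf h_j^\top\big]-\sigma_h^4\mathbf I_m\preceq L\sigma_h^2\mathbf I_m .
$$
So (7) holds for $1/\phi=1/\lambda_{\min}(\mathbf P)+(n\sigma_h^2+q)/\sigma^2$ with probability at least $1-m\exp\big(\frac{-q^2/2}{L(n\sigma_h^2+q/3)}\big)$.
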